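\documentclass[a4paper,reqno]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\a{\alpha}
\def\b{\beta}
\def\g{\gamma}
\def\d{\delta}
\def\e{\varepsilon}
\def\s{\sigma}
\def\t{\tau}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\W{\mathcal{W}}
\def\F{\mathcal{F}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\KL}{KL}
\newcommand{\meanv}[1]{\left\langle#1\right\rangle}

\title{Retrieval of Gaussian Patterns at High Load in Restricted Boltzmann Machines: the Borderline Hidden Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Restricted Boltzmann Machines with Gaussian weights are expected to lose retrieval once the number of hidden units is proportional to the number of visible ones. We show that this depends on a subleading term in the tail of the hidden prior. We take Boolean visible units and a fixed hidden prior proportional to $e^{-t^2/2-W(t)}$, with $W$ even, continuous and $o(t^2)$, so that the high-field response is that of the Hopfield model. If $W$ is mildly regular and grows faster than $t\sqrt{\log t}$, then at every temperature in $(0,1)$ and all small positive loads the Gibbs measure retrieves exactly one pattern. We compute the squared overlap and the free energy, and both are affine in the load. Any prescribed load is reached by a suitable $W$. Conversely, if $W(t)=o(t\sqrt{\log t})$, there is no equilibrium retrieval at any positive load and temperature. For regular $W(t)\sim\kappa t\sqrt{\log t}$ we determine, up to a constant factor, the strongest retrieval that occurs at positive load.
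\end{abstract}

\maketitle

\section{Introduction}

The theory of associative memories was built on Boolean patterns \cite{hop,ags}, whereas the weights of a Restricted Boltzmann Machine (RBM) are real numbers. Barra, Genovese, Sollich and Tantari \cite{BGST} connected the two settings. They derived replica symmetric (RS) equations for general priors and solved them for weights and units interpolating between the Boolean and the Gaussian laws. Retrieval turned out to be robust along the interpolation of the weights, except at its end point: Gaussian patterns are retrieved at low load only.

Here we ask how far this last conclusion can be improved when the hidden prior is really arbitrary, while its response to high fields stays linear. We construct priors which retrieve Gaussian patterns at high load, we solve the resulting models, and we prove a converse which identifies the order of growth that the construction requires.

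\subsection{Generalised Hopfield Models with Gaussian Patterns}

The difficulty with Gaussian patterns is that a normalised linear combination of patterns has the same law as a single one. With Gaussian hidden units nothing tells them apart, which is already visible for two patterns \cite{BEN}. At positive load Camilli, Contucci and Mingione \cite{CCM} observed that this symmetry rigorously excludes retrieval. The free energy of that model is now known at all temperatures \cite{Ali,CCM}. The symmetry argument does not extend to other hidden priors, not even to those considered in \cite{BGST}.

For general hidden priors, Choo and Lee \cite{CL} treat the high-temperature phase. Genovese \cite{Gen} studies Boolean patterns at zero temperature and finds that the leading tail of the prior governs reconstruction, so that all Gaussian tails behave like the Hopfield model. Continuous patterns can be retrieved by changing the interaction at leading order, for instance with a quartic term \cite{IPC} or an exponential interaction \cite{LM}. Tubiana and Monasson \cite{TM} showed by the replica method that a threshold on the hidden units reduces the noise from the patterns which are not retrieved, and the intuition behind our examples is close to theirs. We know of no earlier proof that Gaussian patterns are retrieved at positive load by a fixed prior with linear high-field response.

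\subsection{Model and RS Equations}\label{ss:model}

There are $N$ visible units $\s_i=\pm1$ and $p=\lfloor\a N\rfloor$ real hidden units $\t_\mu$, where $\a>0$ is the load. The $N\times p$ matrix $\xi$ has independent standard Gaussian entries. Its columns $\xi^\mu$ are the patterns. At inverse temperature $\b\in(0,\infty)$ the partition function is
\be\label{eq:Z}
Z_N=\E_\s\int_{\R^p}\exp\Big(\sqrt{\tfrac\b N}\,\s\cdot\xi\t-\tfrac12|\t|^2-\W(\t)\Big)d\t\,,\qquad \W(\t)=\sum_{\mu=1}^pW(\t_\mu)\,,
\ee
where $\E_\s$ is the uniform average. Throughout the paper \emph{$W$ is even, continuous, independent of $N$, and $W(t)=o(t^2)$ as $t\to\infty$.}

Let $m_\mu=\xi^\mu\cdot\s/N$ be the Mattis magnetisations, and let $u$ be the cumulant generating function of the hidden prior $P(dt)\propto e^{-t^2/2-W(t)}dt$. Integrating out $\t$ gives the generalised Hopfield model with Boltzmann factor $\exp\sum_\mu u(\sqrt{\b N}m_\mu)$. We have $u'(b)/b\to1$ as $b\to\infty$ (Lemma \ref{lem:unit}), so the high-field response $\Omega_\t$ of \cite{BGST} equals $1$. Other positive values are absorbed in $\b$: if $\a',\b'$ are the parameters of \cite{BGST}, then $\a=\a'/(1-\a')$ and $\b=\Omega_\t(1-\a')\b'$.

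We write $G$ for the Gibbs measure, and $\P$ for the joint law of $\xi$ and of a sample $(\s,\t)$ from $G$. The two largest values of $|m_\mu|$ are $m_{(1)}\ge m_{(2)}$. Retrieval is always meant at equilibrium: it occurs when $m_{(1)}$ does not tend to $0$ in probability.

The RS equations suggest what to look for. Let $g,\eta$ be standard Gaussian variables. For Gaussian patterns, one integration by parts brings the equations of \cite{BGST} to the form
\be\label{eq:RS}
m=\b(1-q)m\,,\qquad q=\E\tanh^2\big(g\sqrt{\b^2m^2+\a\b r}\big)\,,\qquad r=\E\meanv{t}_\eta^2\,,
\ee
where $\meanv{\cdot}_\eta$ refers to the weight $P(dt)\exp(\sqrt{\b q}\,\eta t+\b(1-q)t^2/2)$. If $m\ne0$, then $\b(1-q)=1$ and the Gaussian factor of the prior cancels exactly. Only $W$ is left to confine the hidden units. Accordingly, for $\b>1$ and superlinear $W$, we define the probability measures $\nu_\eta$ and the numbers $r,r_4$ by
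\be\label{eq:nu}
\nu_\eta(dt)\propto e^{\sqrt{\b-1}\,\eta t-W(t)}dt\,,\qquad r=\E\Big(\int t\,d\nu_\eta\Big)^2,\qquad r_4=\E\int t^4d\nu_\eta\,.
\ee
The low-load overlap $m_0$ is the unique positive solution of $\b\,\E\sech^2(\b m_0g)=1$. It satisfies $m_0=\E[g\tanh(\b m_0g)]<1$. Equations \eqref{eq:RS} then predict $m^2=m_0^2-\a r/\b$, as long as $r$ is finite. We shall not assume replica symmetry anywhere.

\subsection{Summary and Further Comments}

The relevant parameters of the prior are
\[
\kappa_-=\liminf_{t\to\infty}\frac{W(t)}{t\sqrt{\log t}}\,,\qquad \kappa_+=\limsup_{t\to\infty}\frac{W(t)}{t\sqrt{\log t}}\,.
\]
We call $W$ \emph{regular with exponent $\g\in(1,2)$} if $W-W_0$ is bounded for some even $W_0\ge0$ such that $W_0$ is nondecreasing on $[0,\infty)$ and $W_0(t)/t^\g$ is nonincreasing on $(0,\infty)$. Examples are $\lambda|t|^\g$ with $\lambda>0$, for which $\kappa_\pm=\infty$, and $\kappa|t|\sqrt{\log(e+|t|)}$, for which $\kappa_\pm=\kappa$ and one can take $\g=3/2$.

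\begin{theorem}\label{th:1}
Let $W$ be regular with exponent $\g$, let $\b>1$, and assume $\kappa_->250\sqrt{\b-1}/(2-\g)$. Then $r<\infty$, and there is $\a_0(\b,W)>0$ such that for $0<\a\le\a_0$, in probability as $N\to\infty$,
\begin{gather}
m_{(1)}^2\to m_0^2-\frac{\a r}{\b}>0\,,\qquad m_{(2)}\to0\,,\label{eq:m}\\
\frac1N\log Z_N\to\E\log\cosh(\b m_0g)-\frac{\b m_0^2}2+\a\,\E\log\int e^{\sqrt{\b-1}\,\eta t-W(t)}dt\,.\label{eq:f}
\end{gather}
\end{theorem}

When $\kappa_-=\infty$ this covers every $\b>1$. The load can also be fixed first.

\begin{theorem}\label{th:2}
Let $\a>0$, $\b>1$ and $\g\in(1,2)$ be arbitrary, and let $W(t)=\lambda|t|^\g$. Then \eqref{eq:m} and \eqref{eq:f} hold for all sufficiently large $\lambda$, and $r\to0$ as $\lambda\to\infty$.
\end{theorem}

The converse needs neither regularity nor a small load.

\begin{theorem}\label{th:3}
Assume $\kappa_+\le\kappa$ for some $\kappa\in[0,\infty)$. For all $\a,\b,\e>0$ there is $c>0$ such that, for large $N$,
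\[
\P\Big(m_{(1)}\ge\frac{\kappa}{2\sqrt\b}+\e\Big)\le e^{-cN}.
\]
\end{theorem}

After rescaling, the hidden priors of \cite{BGST} with $\Omega_\t>0$ have $W(t)=-\log\cosh(t\sqrt{1/\Omega_\t-1})$, so $\kappa_+=0$. For Boolean visible units, Theorem \ref{th:3} therefore proves at equilibrium the absence of retrieval predicted there. It also applies to $W(t)=\lambda|t|$: a fixed activation threshold, however large, is not enough. Together the theorems give the following criterion.

\begin{corollary}\label{cor}
Let $W$ be regular with exponent $\g$, and $\kappa_-=\kappa_+=\kappa\in[0,\infty]$. Let $S(W)$ be the supremum of $\b x^2$ over all $\a,\b>0$ and $x\ge0$ for which $\P(m_{(1)}\ge x)\not\to0$. Then, with an absolute constant $c>0$,
\[
c\,(2-\g)^2\kappa^2\le S(W)\le\kappa^2/4\,.
\]
In particular, retrieval occurs at some positive load and temperature if and only if $\kappa>0$.
\end{corollary}

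Formula \eqref{eq:m} has the form of the condensate fraction of an ideal Bose gas. The temperature fixes the variance $\b^2m_0^2$ of the field on a visible unit. The hidden units of order one can supply only $\a\b r$ of it, and a single unit supplies the rest. Condensation on one coordinate is familiar for conditioned product measures with heavy tails \cite{GSS,Cha}. In our case it competes with the disorder, because a condensate spread over many units can choose them among the $p$ available. This choice is worth an amount of order $t\sqrt{\log t}$ per unit of size $t$, which explains the borderline.

In Section \ref{sec:one} we show that at most one hidden unit is large. In Section \ref{sec:sol} we solve the model and prove Theorems \ref{th:1} and \ref{th:2}. Theorem \ref{th:3} and Corollary \ref{cor} are proved in Section \ref{sec:no}. Two elementary estimates are deferred to Appendix \ref{app}.

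We write $|\cdot|$ for the Euclidean norm of vectors and matrices, $\|\cdot\|$ for the operator norm, $\KL$ for relative entropy, and w.h.p.\ for ``with probability tending to one''. We use three standard facts on the standard Gaussian measure \cite{Led,DS,Tal}.
\begin{itemize}
\item[(G1)] An $L$-Lipschitz function exceeds its mean by $y>0$ with probability at most $e^{-y^2/(2L^2)}$.
\item[(G2)] $\P(\|\xi\|>\sqrt N+\sqrt p+y)\le e^{-y^2/2}$ for $y>0$.
\item[(G3)] If the law of $X$ has relative entropy $K$ with respect to the standard Gaussian measure, then $X$ can be coupled to a standard Gaussian $X'$ so that $\E|X-X'|^2\le2K$.
\end{itemize}

\section{Retrieval at high load I: a single large unit}\label{sec:one}

In this section $\b>1$ and $W$ is regular with $\kappa_->0$. The marginal density of $\t$ is $e^{H(\t)-\W(\t)}/Z_N$, where
\[
H(\t)=F(\xi\t)-\tfrac12|\t|^2,\qquad F(y)=\sum_{i=1}^N\log\cosh\big(\sqrt{\b/N}\,y_i\big)\,.
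\]
Call $\Lambda>0$ \emph{admissible} if there are a constant $\rho$ and deterministic $\Lambda$-Lipschitz functions $\tilde F:\R^N\to\R$ such that, with $B=\{\t:|\t|^2\le\rho N\}$, we have $\P(\t\in B)\to1$ and w.h.p.\ $\tilde F(\xi\t)=F(\xi\t)$ for all $\t\in B$. By Lemma \ref{lem:ball}, the value $\sqrt\b$ is admissible at every load, and $\sqrt{10(\b-1)}$ is admissible at all small loads.

Fix an admissible $\Lambda$. Put $\tilde H(\t)=\tilde F(\xi\t)-|\t|^2/2$, and let $\tilde G$ be the probability measure on $B$ with density proportional to $e^{\tilde H-\W}$. W.h.p.\ it is the Gibbs law of $\t$ conditioned on $B$. Hence a set of vanishing expected $\tilde G$-measure has vanishing probability under $\P$.

\subsection{Reflections}

The gains which force condensation can be $o(N)$, so they do not show in the limiting free energy. We detect them by comparing a set with its mirror image. The conditioning used below is an adaptation to partition functions of a device of Schechtman \cite{Sch}.

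\begin{lemma}\label{lem:refl}
Let $Q\subset B$ be a deterministic measurable set, and let $R=I-2ww^T$ with $w$ a deterministic unit vector. Suppose that $d,y>0$ and that
\[
|R\t-\t|\le d\,,\qquad \W(\t)-\W(R\t)\ge2y\qquad\text{for all }\t\in Q\,.
\]
Then $\E\tilde G(Q)\le e^{-y}+e^{-y^2/(2\Lambda^2d^2)}$.
\end{lemma}

\begin{proof}
We may assume that $Q$ has positive volume. The vector $z=\xi w$ is standard Gaussian and independent of $\xi^\perp=\xi(I-ww^T)$. Moreover $\xi\t=\xi^\perp\t+(w\cdot\t)z$ and $\xi R\t=\xi^\perp\t-(w\cdot\t)z$, with $|w\cdot\t|\le d/2$ on $Q$. Given $\xi^\perp$, the variable
\[
X=\log\int_Qe^{\tilde H(\t)-\W(\t)}d\t-\log\int_Qe^{\tilde H(R\t)-\W(\t)}d\t
\]
is thus of the form $f(z)-f(-z)$, where $f$ is $\Lambda d/2$-Lipschitz. It is centred, so (G1) gives $\P(X>y)\le e^{-y^2/(2\Lambda^2d^2)}$. When $X\le y$,
\[
\int_Qe^{\tilde H-\W}\le e^{-y}\int_Qe^{\tilde H(R\t)-\W(R\t)}d\t=e^{-y}\int_{RQ}e^{\tilde H-\W}.
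\]
Since $RQ\subset B$, this gives $\tilde G(Q)\le e^{-y}$.
\end{proof}

\subsection{Merging hidden units}

Let $\mu_*$ be an index maximising $|\t_\mu|$.

\begin{proposition}\label{prop:tail}
Let $\Lambda$ be admissible and $\kappa_->70\Lambda/(2-\g)$. There is $n_0$ such that w.h.p.
\be\label{eq:tail}
\sum_{\mu\ne\mu_*}\t_\mu^4\,\mathbf 1\{|\t_\mu|\ge n\}\le\frac{32N}n\qquad\text{for all integers }n\ge n_0\,.
\ee
The number $n_0$ depends only on $W$, $\Lambda$ and an upper bound for $\a$. For $W=\lambda|t|^\g$ it can be taken independent of $\lambda\ge1$.
\end{proposition}

\begin{proof}
Let $A_0=\sup|W-W_0|$. Choose $n_0\ge\max(2,4e\a)$ such that for $n\ge n_0$
\be\label{eq:n0}
W_0(n)\ge\max\Big\{\frac{70\Lambda}{2-\g}\,n\sqrt{\log n}\,,\ 28\log n\,,\ 8W_0(1)+8A_0\Big\}\,.
\ee
This choice has the stated uniformity. We shall use $W_0(st)\le s^\g W_0(t)$ for $s\ge1$, and its consequence $W_0(t)\le W_0(1)(1+t^2)$.

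\emph{Two very large units.} Fix indices $\mu\ne\nu$, signs $\e_1,\e_2$ and integers $n_1\ge n_2>N^{1/7}$. Write $t_1=\e_1\t_\mu$ and $t_2=\e_2\t_\nu$. Let $Q$ consist of the $\t\in B$ with $t_1\ge t_2$ and $t_j\in[n_j,n_j+1)$ for $j=1,2$. Let $R$ be the reflection which acts on these two coordinates only and maps $(\e_1n_1,\e_2n_2)$ to $(\e_1\sqrt{n_1^2+n_2^2},0)$.

For large $N$ we have $|R\t-\t|\le\sqrt2\,n_2+2\sqrt2\le2n_2$ on $Q$. The two new coordinates have moduli at most $\sqrt{t_1^2+t_2^2}$ and $\sqrt2$. Since $W_0(t)/t^2$ is nonincreasing,
\[
W_0\Big(\sqrt{t_1^2+t_2^2}\Big)\le W_0(t_1)\Big(1+\frac\g2\,\frac{t_2^2}{t_1^2}\Big)\le W_0(t_1)+\frac\g2W_0(t_2)\,.
\]
Hence $\W(\t)-\W(R\t)\ge(1-\g/2)W_0(n_2)-W_0(\sqrt2)-4A_0$. For large $N$, Lemma \ref{lem:refl} applies with $d=2n_2$ and $y=(2-\g)W_0(n_2)/5$. By \eqref{eq:n0},
\[
\frac{y^2}{2\Lambda^2d^2}\ge\frac{4900}{200}\log n_2\ge\frac72\log N\,,
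\]
so $\E\tilde G(Q)\le2N^{-7/2}$. As $n_1\le\sqrt{\rho N}$, only $O(N^3)$ of these sets are nonempty. Therefore w.h.p.\ $\lfloor|\t_\mu|\rfloor\le N^{1/7}$ for all $\mu\ne\mu_*$.

\emph{Many units of the same size.} Fix an integer $n\in[n_0,N^{1/7}]$ and put $k=\lceil Nn^{-6}\rceil\ge N^{1/7}$. For a set $I$ of $k$ indices and signs $\e\in\{\pm1\}^I$, let $Q$ consist of the $\t\in B$ with $\e_\mu\t_\mu\in[n,n+1)$ for all $\mu\in I$. Let $R$ be the reflection which acts on $\R^I$ only and maps $\e/\sqrt k$ to a coordinate vector.

On $Q$ we have $\t_I=n\e+v$ with $|v|\le\sqrt k$, so $|R\t-\t|\le2|\t_I|\le3n\sqrt k$. One coordinate of $R\t_I$ has modulus at most $2n\sqrt k$, and the squares of the others sum to at most $k$. For large $N$ it follows that
\[
\W(\t)-\W(R\t)\ge kW_0(n)-4k^{\g/2}W_0(n)-2kW_0(1)-2kA_0\ge\tfrac12kW_0(n)\,.
\]
Apply Lemma \ref{lem:refl} with $d=3n\sqrt k$ and $y=kW_0(n)/4$. By \eqref{eq:n0}, both $y$ and $y^2/(2\Lambda^2d^2)=kW_0(n)^2/(288\Lambda^2n^2)$ are at least $7k\log n$. Thus $\E\tilde G(Q)\le2n^{-7k}$.

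There are $2^k\binom pk\le(2e\a n^6)^k$ choices of $(I,\e)$, so the union of these sets has expected measure at most $2^{1-k}$. Summing over $n$, we find that w.h.p., for every integer $n\in[n_0,N^{1/7}]$, fewer than $Nn^{-6}$ units have $|\t_\mu|\in[n,n+1)$.

The two parts give \eqref{eq:tail}, because $\sum_{j\ge n}(j+1)^4j^{-6}\le32/n$.
\end{proof}

\section{Retrieval at high load II: exact solution}\label{sec:sol}

A small fourth moment of the remaining units is enough to solve the model.

\begin{proposition}\label{prop:sol}
For every $\b>1$ there is $M=M(\b)>0$ with the following property. Suppose that $W(t)/t\to\infty$ as $t\to\infty$, and that
\be\label{eq:hyp}
\a r_4\le\frac M4\,,\qquad \a r\le\frac34\b m_0^2\,,\qquad \P\Big(\sum_{\mu\ne\mu_*}\t_\mu^4\le MN\Big)\to1\,.
\ee
Then \eqref{eq:m} and \eqref{eq:f} hold.
\end{proposition}

The proof takes the next three subsections. It follows the quadratic replica coupling of Guerra and Toninelli \cite{GT}, with two changes. The cross terms have no sign in a bipartite model, and we control them by an entropy inequality. The hidden overlap has heavy tails, and we control it through the fourth moment.

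\subsection{Interpolation}

Put $q=1-1/\b$ and $m=(m_0^2-\a r/\b)^{1/2}\in[m_0/2,m_0]$. Write $x=\t_1/\sqrt{\b N}$ and $\hat\t=(\t_2,\dots,\t_p)$, and restrict $\t$ to
\[
A=\{0\le x\le2\}\cap\hat A\,,\qquad \hat A=\Big\{\sum_{\mu\ge2}\t_\mu^4\le MN\Big\}\,.
\]
On $A$ we have $|\t|^2=O(N)$. For $s\in[0,1]$, and new independent standard Gaussian vectors $z\in\R^N$ and $\boldsymbol\eta\in\R^{p-1}$, define
\begin{align*}
H_s(\s,\t)={}&\b x\,\xi^1\cdot\s-\frac{\b Nx^2}2-\W(\t)-\frac s2|\hat\t|^2+\sqrt{\frac{s\b}N}\sum_{\mu\ge2}\t_\mu\,\xi^\mu\cdot\s\\
&+\sqrt{1-s}\,\Big(\sqrt{\a\b r}\;z\cdot\s+\sqrt{\b q}\;\boldsymbol\eta\cdot\hat\t\Big)\,.
\end{align*}
Let $Z(s)=\E_\s\int_Ae^{H_s}d\t$, with Gibbs measure $G_s$ and average $\meanv\cdot_s$. Then $G_1=G(\,\cdot\,|A)$. For two replicas put
\begin{gather*}
q_{12}=\frac{\s^1\cdot\s^2}N\,,\qquad r_{12}=\frac{\hat\t^1\cdot\hat\t^2}N\,,\qquad K=(q_{12}-q)(r_{12}-\a r)\,,\\
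D=a\big[(q_{12}-q)^2+(x_1-m)^2+(x_2-m)^2\big]+a^{-1}(r_{12}-\a r)^2\,.
\end{gather*}
Here $x_1,x_2$ are the values of $x$ in the two replicas, and $a=a(\b)>0$ is chosen below. The function $D$ is bounded uniformly in $N$, and $|K|\le D/2$.

The covariances of the two interpolated Gaussian fields differ by $N\b(K-q\a r)$. For equal replicas $\b K=|\hat\t|^2/N-\a r$, since $\b(1-q)=1$. In the Gaussian integration by parts, the first of these two terms cancels the derivative of $-s|\hat\t|^2/2$. We obtain
\be\label{eq:der}
\frac d{ds}\,\frac1N\E\log Z(s)=-\frac{\a r}2-\frac\b2\,\E\meanv K_s\,.
\ee

For $\theta>0$ let $\Psi(s,\theta)=N^{-1}\E\log\meanv{e^{\theta ND}}_s\ge0$. Let $\pi$ be the probability measure proportional to $e^{\theta ND}G_s^{\otimes2}$, and let $\pi'$ be the product of its two marginals, which are equal. The same integration by parts for two coupled replicas, minus twice \eqref{eq:der}, gives
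\[
\partial_s\Psi=\b\,\E\big[\pi(K)-2\pi'(K)+\meanv K_s\big]\,,\qquad \partial_\theta\Psi=\E\,\pi(D)\,.
\]
Convexity in $\theta$ yields $\meanv D_s\le\pi(D)$. We also have $\pi'(D)\le\pi(D)$. Indeed, $\pi$ maximises $\varpi\mapsto\theta N\varpi(D)-\KL(\varpi|G_s^{\otimes2})$ over probability measures, while $\KL(\pi'|G_s^{\otimes2})\le\KL(\pi|G_s^{\otimes2})$ because the reference measure is a product.

Therefore $\partial_s\Psi\le2\b\,\partial_\theta\Psi$, and $s\mapsto\Psi(s,3\b-2\b s)$ is nonincreasing. In particular
\be\label{eq:char}
\b\,\E\meanv D_s\le\Psi(s,\b)\le\Psi(0,3\b)\qquad\text{for all }s\in[0,1]\,.
\ee

\subsection{The decoupled system}

We now choose $a$ and $M$ so that $\Psi(0,3\b)\to0$. Since $D$ is bounded, it suffices to show that $N^{-1}\log\meanv{e^{3\b ND}}_0\to0$ in probability. Under $G_0$ the variables $(\s,x)$ and $\hat\t$ are independent, so we treat them separately. In this subsection the error terms are meant in probability.

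\emph{Visible units.} Given $x$, the spins are independent, in the fields $h_i(x)=\b x\xi_i^1+\sqrt{\a\b r}\,z_i$. Let $\psi(v)=\E\log\cosh(\sqrt v\,g)$ and $v(x)=\b^2x^2+\a\b r\in[0,5\b^2]$. We use the law of large numbers, uniformly on $[0,2]$, and $W(\t_1)=o(N)$. They show that the weight of $x$ is $e^{N\phi(x)+o(N)}$, with
\[
\phi(x)=\psi(v(x))-\frac{\b x^2}2=\psi(v(x))-\frac{v(x)}{2\b}+\frac{\a r}2\,.
\]
We have $\psi'(v)=\frac12\E\sech^2(\sqrt v\,g)$, and $\psi''$ is continuous and negative on $[0,\infty)$. At $v(m)=\b^2m_0^2$ the derivative $\psi'$ equals $1/(2\b)$. Also $|v(x)-v(m)|\ge\b^2m_0|x-m|/2$. Hence $\phi(m)-\phi(x)\ge c_1(x-m)^2$, with $c_1>0$ depending only on $\b$. The density of $x$ is thus at most $e^{-c_1N(x-m)^2+o(N)}$.

Given $x_1,x_2$, the mean of $q_{12}$ is $N^{-1}\sum_i\tanh h_i(x_1)\tanh h_i(x_2)$. Since $\E\tanh^2(\b m_0g)=q$, the uniform law of large numbers places this mean within $\b|x_1-m|+\b|x_2-m|+o(1)$ of $q$. Let $Y$ be the deviation of $q_{12}$ from this mean. Then
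\[
(q_{12}-q)^2\le2Y^2+4\b^2\big[(x_1-m)^2+(x_2-m)^2\big]+o(1)\,.
\]
By Hoeffding's inequality, $|Y|>y$ has conditional probability at most $2e^{-Ny^2/2}$, so $e^{NY^2/4}$ has conditional mean at most $3$. Fix $a>0$ with $6\b a\le1/4$ and $3\b a(1+4\b^2)\le c_1$. The visible factor of $\meanv{e^{3\b ND}}_0$ is then $e^{o(N)}$.

\emph{Hidden units.} Set $M=a/(48\b)$. The law of $\hat\t$ is $\nu=\bigotimes_{\mu\ge2}\nu_{\eta_\mu}$ conditioned on $\hat A$. By \eqref{eq:hyp} and the law of large numbers, w.h.p.\ $\sum_\mu\nu(\t_\mu^4)\le MN/2$, and then $\nu(\hat A)\ge1/2$.

Under $\nu^{\otimes2}$ the variables $X_\mu=\t_\mu^1\t_\mu^2-\nu(\t_\mu)^2$, where the superscripts on $\t_\mu$ label the replicas, are independent and centred. Their variances sum to at most $MN/2$, and $\sum_\mu X_\mu^2\le3MN$ on $\hat A\times\hat A$. We use a self-normalised bound as in \cite{BT}. The inequality $e^{w-w^2/2}\le1+w+w^2/2$, valid for all real $w$, gives
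\[
\nu^{\otimes2}\Big(\exp\sum_\mu\big(bX_\mu-\tfrac12b^2X_\mu^2\big)\Big)\le e^{b^2MN/4}\qquad(b\in\R)\,.
\]
Taking $b=\pm y/(4M)$, we find
\[
G_0^{\otimes2}\Big(\Big|\frac1N\sum_\mu X_\mu\Big|>y\Big)\le8e^{-Ny^2/(8M)}\qquad(y>0)\,.
\]
Now $r_{12}-\a r=N^{-1}\sum_\mu X_\mu+o(1)$ is bounded, and $3\b/a=1/(16M)$. So the hidden factor is $e^{o(N)}$ as well, and $\Psi(0,3\b)\to0$.

The same estimates show that
\be\label{eq:Z0}
\frac1N\log Z(0)\to\psi(\b^2m_0^2)-\frac{\b m_0^2}2+\frac{\a r}2+\a\,\E\log\int e^{\sqrt{\b-1}\,\eta t-W(t)}dt
\ee
in probability. The left side is an $O(N^{-1/2})$-Lipschitz function of the disorder, so its mean has the same limit.

\subsection{Removing the restriction}

By \eqref{eq:der}, \eqref{eq:char} and \eqref{eq:Z0}, $N^{-1}\E\log Z(1)$ converges to the right side of \eqref{eq:f}. Next, for small $\e>0$,
\[
\meanv{e^{\b ND}}_1\ge e^{2\b a\e^2N}\,G_1(|x-m|>\e)^2 .
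\]
Since $\Psi(1,\b)\to0$, this gives $\E\log G_1(|x-m|>\e)\le-\b a\e^2N+o(N)$. Both $\log Z(1)$ and $\log G_1(|x-m|>\e)$ are $O(\sqrt N)$-Lipschitz in $\xi$. By (G1), outside an event of exponentially small probability,
\be\label{eq:conc}
|\log Z(1)-\E\log Z(1)|\le\e N\,,\qquad G\big(|x-m|>\e\,\big|\,A\big)\le e^{-\b a\e^2N/2}.
\ee

There are $2p$ copies of $A$, obtained by giving the role of $\t_1$ to $\pm\t_\mu$. By symmetry and a union bound, w.h.p.\ \eqref{eq:conc} holds for all of them. The sample $\t$ lies in their union w.h.p., by \eqref{eq:hyp} and Lemma \ref{lem:unit}. Hence w.h.p.\ $Z_N$ is between $Z(1)$ and $4p$ times the largest restricted partition function, which proves \eqref{eq:f}.

Summing the second bound of \eqref{eq:conc} over the copies shows that $|\t_{\mu_*}|/\sqrt{\b N}\to m$ in probability, while w.h.p.\ all the other units are $O(N^{1/4})$. Lemma \ref{lem:unit} turns this into \eqref{eq:m}. Proposition \ref{prop:sol} is proved.\qed

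\subsection{Small and large loads}

It remains to check \eqref{eq:hyp}. Note that $r^2\le r_4$.

\begin{proof}[Proof of Theorem \ref{th:1}]
Choose a finite $\kappa'$ with $\sqrt{8(\b-1)}<\kappa'<\kappa_-$. There is $t_0$ such that $ht-W(t)\le-|t|$ whenever $|t|\ge\max\{t_0,\exp((|h|+1)^2/\kappa'^2)\}$. By evenness, $\int e^{ht-W}\ge\int e^{-W}$. Therefore
\[
\int t^4d\nu_\eta\le C\exp\Big(\frac{4(\sqrt{\b-1}\,|\eta|+1)^2}{\kappa'^2}\Big)\,,
\]
and $r_4<\infty$. The first two conditions in \eqref{eq:hyp} thus hold for small $\a$.

For small $\a\le1$ the value $\Lambda=\sqrt{10(\b-1)}$ is admissible. As $70\sqrt{10}<250$, Proposition \ref{prop:tail} applies, with $n_0$ independent of $\a$. Fix an integer $n\ge\max(n_0,64/M)$. Then w.h.p.\ $\sum_{\mu\ne\mu_*}\t_\mu^4\le\a n^4N+MN/2$, which is at most $MN$ for small $\a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
For each $\eta$, the moment $\int t^4d\nu_\eta$ tends to $0$ as $\lambda\to\infty$. It is nonincreasing in $\lambda$, because $t^4$ and $|t|^\g$ are positively correlated. It is integrable at $\lambda=1$, by the previous proof. Hence $r_4\to0$ and $r\to0$.

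Apply Proposition \ref{prop:tail} with $\Lambda=\sqrt\b$, and fix an integer $n\ge\max(n_0,64/M)$ independent of $\lambda\ge1$. Put $\d=Mn^{\g-4}/2$. The third condition in \eqref{eq:hyp} follows if $\sum_\mu|\t_\mu|^\g\le\d N$ w.h.p.

In what follows the constants do not depend on $\lambda\ge1$. By (G2), w.h.p.\ $H(\t)\le\sqrt\b\,\|\xi\||\t|-|\t|^2/2\le CN$ for all $\t$. Restricting to $\max_\mu|\t_\mu|\le\lambda^{-1/\g}$ gives $Z_N\ge(c\lambda^{-1/\g})^p$, and scaling gives $\int e^{-\W/2}\le(C\lambda^{-1/\g})^p$. So w.h.p.
\[
G\Big(\sum_\mu|\t_\mu|^\g>\d N\Big)\le e^{C'N-\lambda\d N/2},
\]
which tends to $0$ when $\lambda$ is large.
\end{proof}

\section{Limits to retrieval}\label{sec:no}

In this section $\a,\b>0$ are arbitrary and $\kappa_+\le\kappa\in[0,\infty)$. The idea is to move part of a large hidden unit onto many units of a fixed size $L$, whose patterns are unusually well aligned with the retrieved one. If the overlap is too large, this increases $\log Z_N$ by an extensive amount.

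\subsection{The network in an external field}

We normalise the hidden prior, which does not affect $G$. For $h\in\R^N$ and a matrix $\Xi$ with $N$ rows and at most $p$ columns, let
\[
\F(h,\Xi)=\log\E_\s\exp\Big(h\cdot\s+\sum_\mu u(b_\mu)\Big)\,,\qquad b_\mu=\sqrt{\b/N}\;\Xi^\mu\cdot\s\,.
\]
Thus $\log Z_N=\F(0,\xi)$. The function $\F$ is convex in each argument and $\sqrt N$-Lipschitz in $h$. Lemma \ref{lem:unit} and the bound $\sum_\mu b_\mu^2\le\b\|\Xi\|^2$ give
\be\label{eq:grad}
0\le\sum_\mu u(b_\mu)\le C\|\Xi\|^2,\qquad |\nabla_\Xi\F|\le C\|\Xi\|\,.
\ee
Let $\F_\ell(h)$ be the mean of $\F(h,\Xi)$ for a standard Gaussian $\Xi$ with $\ell$ columns. Jensen's inequality under the Gibbs measure with $p$ columns, and exchangeability of the columns, show that for every $h$
\be\label{eq:remove}
0\le\F_p(h)-\F_{p-j}(h)\le\frac jp\,\E\Big\langle\sum_{\mu\le p}u(b_\mu)\Big\rangle\le Cj\,.
\ee

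For $x\ge0$ and $\omega$ uniform on the unit sphere of $\R^N$, put
\[
\Phi_N(x)=\frac1N\,\E\,\F_p(\b x\sqrt N\omega)\,.
\]
These functions are convex and $\b$-Lipschitz, and $\Phi_N(0)=N^{-1}\E\log Z_N$ is bounded. So every subsequence has a further subsequence which converges locally uniformly. If a random vector $h$ has a rotation invariant law and $|h|/\sqrt N\to\b x$ in $L^1$, the Lipschitz property gives
\be\label{eq:rot}
N^{-1}\,\E\,\F_p(h)=\Phi_N(x)+o(1)\,.
\ee

\subsection{Spreading the condensate}

\begin{lemma}\label{lem:strict}
Every subsequential limit $\Phi$ satisfies $\Phi(x)-\b x^2/2\le\Phi(0)$ for all $x\ge0$. The inequality is strict if $x>\kappa/(2\sqrt\b)$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:ulow} to the first hidden unit with $L=\sqrt{\b N}x$. This gives
\[
\log Z_N\ge\F\big(\b x\xi^1,(\xi^2,\dots,\xi^p)\big)-\b Nx^2/2-o(N)\,.
\]
The first claim follows from \eqref{eq:remove} and \eqref{eq:rot}.

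Suppose that equality holds at some $x>\kappa/(2\sqrt\b)$. The convex function $\Phi$ is then touched from above at $x$ by a parabola of slope $\b x$. So its only subgradient there is $\b x$, and
\be\label{eq:tangent}
\Phi(x')\ge\Phi(x)+\b x(x'-x)\qquad\text{for all }x'\ge0\,.
\ee
Fix $y$ with $\kappa/(2\sqrt\b)<y<x$. For a large constant $L$ set
\[
\d=\b(x^2-y^2)\,,\qquad k=\lfloor\d N/L^2\rfloor\,,\qquad J=\lfloor\a L^2/(2\d)\rfloor\,.
\]
Below, the constants $C,C'$ do not depend on $L$ or $N$.

Take $k$ disjoint groups of $J$ indices in $\{2,\dots,p\}$. The projections $\zeta_\mu=\xi^\mu\cdot\xi^1/|\xi^1|$, $\mu\ge2$, are independent standard Gaussians. In the $j$-th group select the index $\mu_j$ with the largest projection. Its mean $\bar\zeta=\E\zeta_{\mu_j}$ satisfies $\bar\zeta\sim\sqrt{2\log J}\sim2\sqrt{\log L}$ as $L\to\infty$.

Use \eqref{eq:ulow} at the point $\sqrt{\b N}y$ for the first unit, and at the point $L$ for the selected units. If $\Xi$ is the matrix of the other $p-1-k$ columns, we get
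\be\label{eq:lower}
\log Z_N\ge\F(h,\Xi)-\frac{\b Nx^2}2-k\big(W^*(L)+C\big)-o(N)\,,\qquad h=\b y\xi^1+L\sqrt{\frac\b N}\sum_{j=1}^k\xi^{\mu_j}.
\ee

We first show that the selection disturbs $\Xi$ little. Condition on $\xi^1$, on the selected indices and on the selected columns; these determine $h$. Then $\Xi$ is a standard Gaussian matrix conditioned on the event that, in each group, the remaining $J-1$ projections lie below $\zeta_{\mu_j}$. Let $\mathsf N$ be the normal distribution function. The relative entropy of this conditional law is $-(J-1)\sum_j\log\mathsf N(\zeta_{\mu_j})$. Its mean is at most $k$, because $\mathsf N(\zeta_{\mu_j})^J$ is uniform on $[0,1]$.

By (G3), applied conditionally, there is a standard Gaussian $\Xi'$, independent of $h$, with $\E|\Xi-\Xi'|^2\le2k$. Convexity and \eqref{eq:grad} give $\F(h,\Xi)\ge\F(h,\Xi')-C\|\Xi'\|\,|\Xi-\Xi'|$. With the Cauchy--Schwarz inequality and \eqref{eq:remove},
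\be\label{eq:transport}
\E\F(h,\Xi)\ge\E\F_p(h)-C(k+1)-C\sqrt{Nk}\,.
\ee

Next we compute the length of $h$, whose law is rotation invariant. Put $\Delta=\d\bar\zeta/(\sqrt\b L)$. The component of $h/\sqrt N$ along $\xi^1$ tends to $\b(y+\Delta)$. The orthogonal component is not affected by the selection, and its length tends to $\sqrt{\b\d}=\b\sqrt{x^2-y^2}$. Both limits hold in $L^1$. So $|h|/\sqrt N\to\b x'$ in $L^1$, where
\[
x'=\sqrt{x^2+2y\Delta+\Delta^2}\ge x+\frac{y\Delta}x\,.
\]
By \eqref{eq:tangent}, $\Phi(x')\ge\Phi(x)+\b y\Delta$. Combine \eqref{eq:lower}, \eqref{eq:transport} and \eqref{eq:rot}, and let $N\to\infty$ along the subsequence:
\[
\Phi(0)\ge\Phi(x)-\frac{\b x^2}2+\frac\d L\Big(\sqrt\b\,y\,\bar\zeta-\frac{W^*(L)}L-C'\Big)\,.
\]
The bracket is at least $(2\sqrt\b\,y-\kappa-o(1))\sqrt{\log L}$ as $L\to\infty$. It is positive for large $L$, which contradicts equality at $x$.
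\end{proof}

\begin{proof}[Proof of Theorem \ref{th:3}]
Let $x_0=\kappa/(2\sqrt\b)+\e$. By Lemma \ref{lem:unit}, we may assume $x_0\le\sqrt2$ and work on the event that $|m_\mu|\le\sqrt2$ for all $\mu$ and $\s$. Lemma \ref{lem:strict} and compactness give $c>0$ such that, for large $N$,
\[
\Phi_N(x)-\b x^2/2\le\Phi_N(0)-c\qquad\text{for all }x\in[x_0,2]\,.
\]
Let $\mathcal X$ be a grid of mesh $1/N$ in $[x_0,2]$. If $m_1\in[x_0,\sqrt2]$, the nearest $x\in\mathcal X$ satisfies $u(\sqrt{\b N}m_1)\le\b N(xm_1-x^2/2)+o(N)$. Hence
\[
G(m_1\ge x_0)\le\sum_{x\in\mathcal X}\exp\Big(\F\big(\b x\xi^1,(\xi^2,\dots,\xi^p)\big)-\frac{\b Nx^2}2-\log Z_N+o(N)\Big)\,.
\]
By \eqref{eq:remove} and \eqref{eq:rot}, each exponent has mean at most $-cN+o(N)$, uniformly in $x$. Its gradient in $\xi$ has norm at most $C(\sqrt N+\|\xi\|)$. It therefore agrees with an $O(\sqrt N)$-Lipschitz function on the convex set $\{\|\xi\|\le2\sqrt N+\sqrt p\}$, and by (G2) the two means differ by $o(1)$. By (G1) and (G2), all the exponents are below $-cN/2$ outside an event of exponentially small probability. Summing over the $p$ patterns and the two signs concludes the proof.
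\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The upper bound follows from Theorem \ref{th:3}. For the lower bound, let $\a\to0$ in Theorem \ref{th:1}. This gives $S(W)\ge\b m_0^2$ whenever $0<\b-1<((2-\g)\kappa/250)^2$. With $b=\b m_0$,
\[
\frac{\b m_0^2}{\b-1}=\frac{(\E[g\tanh bg])^2}{\E\tanh^2bg}\,.
\]
The right side is continuous and positive for $b\in(0,\infty)$, with limits $1$ and $2/\pi$ at the two ends. It is thus bounded below by an absolute constant.
\end{proof}

\section{Conclusions and outlooks}

Gaussian weights do not by themselves prevent retrieval at high load, and the high-field response of the hidden units does not decide the matter. Among priors with the same response, some retrieve at no positive load, while others retrieve at any prescribed one. For regular priors the dividing line is a correction of order $t\sqrt{\log t}$ to the Gaussian exponent.

Three questions remain open. First, we have not determined the critical load of a given prior. Formula \eqref{eq:m} would vanish at $\a=\b m_0^2/r$, but replica symmetry may break earlier.

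Second, the constant $250$ in Theorem \ref{th:1} is certainly not optimal. For $W\sim\kappa t\sqrt{\log t}$, a heuristic saddle point evaluation shows that $r$ diverges at $\b-1=\kappa^2/4$. Since $\b m_0^2\sim\b-1$ as $\b\downarrow1$, this suggests that the constant $1/4$ in Corollary \ref{cor} is sharp as $\kappa\to0$. We have not proved this.

Third, all our statements concern equilibrium. They neither construct nor exclude metastable states around a pattern chosen in advance.

\appendix

\section{Two a priori estimates}\label{app}

\begin{lemma}\label{lem:unit}
As $|b|\to\infty$, $u(b)=b^2/2+o(b^2)$ and $u'(b)/b\to1$. For all real $b$ and $L$ we have $0\le u(b)\le Cb^2$, $|u'(b)|\le C|b|$ and
\be\label{eq:ulow}
u(b)\ge bL-\frac{L^2}2-W^*(L)-C\,,\qquad W^*(L)=\max_{|t-L|\le1}W(t)\,,
\ee
where $C$ depends only on $W$. Outside an event of exponentially small probability, $|m_\mu|\le\sqrt2$ for all $\mu$ and $\s$. Finally, $\max_\mu|\t_\mu/\sqrt{\b N}-m_\mu|\to0$ in probability.
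\end{lemma}

\begin{proof}
Up to an additive constant, $u(b)-b^2/2=\log\int e^{-s^2/2-W(b+s)}ds$. For $0<\d\le1/8$ we have $|W(b+s)|\le C_\d+\d s^2+\d b^2$. This gives the asymptotics of $u$, and convexity gives those of $u'$. The global bounds follow because $u$ is smooth, even and convex, with $u(0)=0$. For \eqref{eq:ulow}, restrict the integral defining $u$ to $[L-1,L+1]$ and use Jensen's inequality.

Outside an event of exponentially small probability, $|\xi^\mu|^2\le2N$ for all $\mu$, and then $|m_\mu|\le\sqrt2$. Given $\s$, put $b=\sqrt{\b N}m_\mu$, so that $b^2\le2\b N$. The variable $s=\t_\mu-b$ has density proportional to $e^{-s^2/2-W(b+s)}$. Hence $|s|>\e\sqrt N$ has conditional probability at most $C'_\d\,e^{2\d b^2-\e^2N/4}$. Take $\d$ small and sum over $\mu$.
\end{proof}

\begin{lemma}\label{lem:ball}
Let $\b>1$ and $\int e^{-W}<\infty$. In the sense of Section \ref{sec:one}, $\Lambda=\sqrt\b$ is admissible for every $\a$, and $\Lambda=\sqrt{10(\b-1)}$ is admissible for all sufficiently small $\a$.
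\end{lemma}

\begin{proof}
Since $F\ge0$, we have $Z_N\ge(\int e^{-t^2/2-W})^p$. Thus, with $C$ depending only on $W$,
\be\label{eq:out}
G(\t\notin B)\le\exp\Big(Cp+\sup_{\t\notin B}H(\t)\Big)\,.
\ee
The function $F$ is $\sqrt\b$-Lipschitz and $F(0)=0$, so $H(\t)\le\sqrt\b\,\|\xi\||\t|-|\t|^2/2$. By (G2), the first claim holds with $\tilde F=F$ and $\rho$ large. It implies the second when $\b\ge10/9$.

Let $\b<10/9$. The partial fraction expansion of $\sinh^{-2}$ gives $\sinh^{-2}y\ge y^{-2}-1/3$, that is, $\tanh y\le y/\sqrt{1+2y^2/3}$ for $y>0$. Integrating, $\log\cosh y\le\frac32(\sqrt{1+2y^2/3}-1)$, and the right side is concave in $y^2$. W.h.p.\ $\|\xi\|\le(1+2\sqrt\a)\sqrt N$. On this event, with $s=|\t|^2/N$,
\[
\frac{H(\t)}N\le\frac32\Big(\sqrt{1+\tfrac23\b(1+2\sqrt\a)^2s}-1\Big)-\frac s2\,.
\]
The right side is concave in $s$ and vanishes at $s=0$. For $\a=0$ its other zero is $s=6(\b-1)$. Take $\rho=7(\b-1)$. For small $\a$, the supremum in \eqref{eq:out} is then at most $-cN$, with $c>0$ depending only on $\b$. So $\P(\t\in B)\to1$ if also $C\a<c$.

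On the same event, for small $\a$, every $\t\in B$ satisfies $|\xi\t|^2\le8(\b-1)N^2$. On the ball $|y|^2\le8(\b-1)N^2$,
\[
|\nabla F(y)|^2\le\frac{\b^2|y|^2}{N^2}\le8\b^2(\b-1)\le10(\b-1)\,.
\]
We take for $\tilde F$ an extension of $F$ from this ball to $\R^N$ with the same Lipschitz constant.
\end{proof}

\end{document}
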